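\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{ass}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\xhat}{\hat{x}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\dist}{dist}

\title{Exact Conditions and Rates for Least Squares and\\
Kalman Filtered Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kalman Filtered Compressed Sensing (KF-CS) causally estimates a sparse Gaussian
random walk in $\mathbb{R}^m$ whose support grows, at unknown times, to size at
most $S$. Vaswani proved that KF-CS converges in probability to the genie-aided
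Kalman filter, which knows the supports. Her theorem needs bounded noise and a
restricted isometry condition that requires order $S\log(m/S)$ measurements per
frame. In this paper, (a) we find the necessary and sufficient condition on the
measurement matrix for such convergence to be possible. Exactly $S$ measurements
are needed, whatever $m$ is. For almost every matrix with $S$ rows and any noise
of finite variance, a polynomial-time modification of KF-CS converges almost
surely at an exponential rate, which is the best possible if the noise has a
density. (b) For Gaussian noise we determine, up to a factor that does not depend
on time, the smallest achievable mean square distance to the genie. Both results
have least squares counterparts.
\end{abstract}

\section{Introduction}

KF-CS \cite{kfcs} runs a Kalman filter (KF) on an estimated support and uses
compressed sensing (CS) to update that support. LS-CS does the same with least
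squares (LS) in place of the KF. The main theorem of \cite[Thm.~2]{source} says
that, with a suitable addition threshold, the two algorithms converge in
probability to the genie-aided KF and LS estimates. It assumes bounded noise and
$\delta_{2S}+\delta_{3S}<1$, where $\delta_k$ is the restricted isometry constant
of the $n\times m$ measurement matrix. This forces $n\ge 3S$, and also
$n\ge cS\log(m/S)$ \cite[Ch.~10]{fr}. A finite-delay version was proved in
\cite{kfcs2} under a similar condition, and weakening the assumptions was posed
there as a problem. Later stability results, e.g.\ \cite{stab,zhan,charles} and
those reviewed in \cite{review}, let the support keep changing. They also use
restricted isometry, and they bound the error without showing convergence to the
genie.

This paper determines when convergence to the genie is possible and how fast it
can be. In Sec.~\ref{sec:alg} we replace the support estimation step of KF-CS.
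The {\em main contributions} are the following. (a) In Sec.~\ref{sec:conv} we show
that convergence is possible if and only if every $S$ columns of the matrix $A$
are independent and the matrices $A_NA_N'$, $|N|\le S$, are distinct. The noise
may be unbounded, the convergence is almost sure, and its rate is optimal
(Theorem~\ref{thm:iff}). (b) In Sec.~\ref{sec:mse} we find the minimax mean
square distance to the genie in Gaussian noise, including its polynomial
prefactor (Theorem~\ref{thm:rate}). Sec.~\ref{sec:gauss} evaluates the exponents
for Gaussian matrices.

Several of our tools come from work on time-invariant models. A fixed support can
be found by MUSIC from $S+1$ measurements per frame \cite{music}. Covariance
matching can find it even when $S>n$ \cite{pal,khanna}, and Chernoff bounds for
support recovery appear in \cite{tang}. Banks of Kalman filters and their
consistency go back to \cite{magill,baram}, and Chernoff rates of Gaussian
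processes to \cite{kazakos}. The cumulative minimax regret of continuous-time
filters is studied in \cite{no}. What is different here is that the genie also
knows the {\em addition times}, and these cannot be learned from the data. We show
that this rules out $n<S$ even when the support is identifiable, and that it puts
a second limit on the rate.

{\em Problem Definition. }
We use the model of \cite{source}:
\begin{equation}\label{model}
y_t=Ax_t+w_t,\qquad x_t=x_{t-1}+\nu_t,\qquad x_0=0,\qquad
\nu_t\sim\cN(0,\sigma_{sys}^2I_{N_t}).
\end{equation}
Here $I_N$ is the diagonal projection onto the coordinates in $N$, and all the
$\nu_t$ and $w_t$ are independent. The $w_t$ are identically distributed, with
mean zero and covariance $\sigma_{obs}^2I$. Both variances are positive and known.
We write $A_i$ for a column of $A$, $A_N$ for the columns indexed by $N$, $'$ for
transpose, and $\|\cdot\|$ for the Euclidean or spectral norm. We assume that
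$1\le S<m$ and that no column is zero. Dividing $x_t$ by $\sigma_{sys}$ and $y_t$
by $\sigma_{obs}$ multiplies $A$ by $r=\sigma_{sys}/\sigma_{obs}$. {\em From now
on $A$ is this rescaled matrix and $\sigma_{sys}=\sigma_{obs}=1$.}

Let $\cS$ be the family of subsets of $\{1,\dots,m\}$ of size at most $S$. A
{\em path} $\pi$ is a non-random sequence $N_1\subseteq N_2\subseteq\cdots$ in
$\cS$. It reaches a final set $N_*$ at some time $t_0\ge1$, and we say that it
{\em ends in} $N_*$. The constant path $N_t\equiv N$ is denoted by $N$. We write
$\Prob_\pi$ and $\E_\pi$ for probability and expectation under $\pi$.

The genie-aided KF (GA-KF) estimate $\xhat^\pi_t$ is the linear minimum mean
square error estimate of $x_t$ from $y_{1:t}$ under $\pi$. It is a fixed linear
function of $y_{1:t}$, so it can be evaluated on any data. The genie-aided LS
(GA-LS) estimate is $(A_{N_t}'A_{N_t})^{-1}A_{N_t}'y_t$. Vectors indexed by a
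subset are extended by zeros. An {\em estimator} $\xhat_t$ is any function of
$y_{1:t}$ that does not depend on $\pi$. We study
\[
d_t=\xhat^\pi_t-\xhat_t .
\]
The results are expressed through
\begin{equation}\label{defs}
\Sigma_N=A_NA_N',\qquad \lambda_N=\lambda_{\min}(A_N'A_N),\qquad
\varphi(\lambda)=\arsinh\frac{\sqrt\lambda}{2},\qquad
\rho_N=e^{-2\varphi(\lambda_N)},
\end{equation}
with $\Sigma_\emptyset=0$ and $\rho_\emptyset=0$. Thus $\rho_N<1$ exactly when the
columns of $A_N$ are independent. In Secs.~\ref{sec:conv} and \ref{sec:mse}, $c$
and $C$ are positive constants that may depend on $A$, $S$, the path and the noise
law, but not on time. We write $a_t\asymp b_t$ if $c\le a_t/b_t\le C$ for all
large $t$.

\section{Covariance-Matched KF-CS and LS-CS}
\label{sec:alg}

On a fixed support $T$, with $G=A_T'A_T$, one step of the reduced order KF is
\begin{equation}\label{kf}
P_t=\big((P_{t-1}+I)^{-1}+G\big)^{-1},\qquad
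\xhat_t=(I-P_tG)\,\xhat_{t-1}+P_tA_T'y_t .
\end{equation}

\subsection{Support estimation by covariance matching}

Algorithm~\ref{alg} keeps the filtering part of ``KF-CS with final LS''
\cite{source}. It estimates the support from the covariance of the differenced
observations, and it has no thresholds. We write $\sigma_k(X)$ for the $k$th
largest singular value of $X$. Ties are broken in a fixed order.

\begin{algorithm}[h]
\caption{Covariance-matched KF-CS}\label{alg}
Set $y_0=0$ and $T_0=\emptyset$. For $t\ge1$, do the following.
\begin{enumerate}
\item {\bf Covariance.} Put $z_t=y_t-y_{t-1}$ and update
$\hat\Sigma_t=\frac1t\sum_{u\le t}z_uz_u'-2I$.
\item {\bf Candidates.} Use one of two lists. The {\em full list} is $\cS$. The
{\em short list} consists of $\emptyset$ and, for each $k=1,\dots,S$, the set of
the $k$ indices $j$ with the smallest values of $\sigma_k(\hat\Sigma_t-A_jA_j')$.
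\item {\bf Support.} Let $T_t$ be the candidate $M$ that minimizes
$\|\hat\Sigma_t-\Sigma_M\|$.
\item {\bf Filter.} If $T_t=\emptyset$, output $0$. Otherwise put $T=T_t$. If
$T_t=T_{t-1}$, apply (\ref{kf}). If not, restart with $P_t=G^{-1}$ and
$\xhat_t=G^{-1}A_T'y_t$.
\end{enumerate}
The LS version restarts at every $t$.
\end{algorithm}

The short list rests on rank-one reduction \cite{chu}: subtracting $A_jA_j'$ from
$\Sigma_N$ lowers the rank when $j\in N$, and typically only then. Unlike the
MUSIC test, this remains informative when $A_N$ spans $\mathbb{R}^n$. With the
short list, the cost of a frame is dominated by $O(m)$ eigenvalue computations of
size $n$.

\subsection{Support estimation by a filter bank}

To get the best mean square rate we use the classical filter bank \cite{magill}.
For each $M\in\cS$, run (\ref{kf}) on $M$ from $\xhat_0=0$, $P_0=0$. This gives
$\xhat_t^M$. The innovations of that filter also give the Gaussian likelihood
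$p_M(y_{1:t})$ of the constant path $M$. The {\em bank estimate} is
\begin{equation}\label{bank}
\xhat_t=\xhat_t^{T_t},\qquad T_t=\arg\max_{M\in\cS}p_M(y_{1:t}).
\end{equation}
Its LS version outputs the LS estimate on $T_t$. Neither version tries to estimate
the addition times.

\section{Conditions for Convergence to the Genie-Aided KF (or LS)}
\label{sec:conv}

\begin{ass}[measurement matrix]
We refer to the following conditions separately.
\begin{enumerate}
\item[(A1)] Every $S$ columns of $A$ are linearly independent.
\item[(A2)] $\Sigma_N\ne\Sigma_M$ for all distinct $N,M\in\cS$.
\item[(A3)] If $|N|=S$ and $j\notin N$, then $A_j\notin\{A_Nb:\|b\|=1\}$.
\end{enumerate}
\end{ass}

Lemma~\ref{lem:forget} gives the rate at which a KF on the correct support
approaches the genie. Lemma~\ref{lem:supp} shows that Algorithm~\ref{alg} finds
this support. Lemma~\ref{lem:times} shows that no estimator can approach the genie
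faster. Together they give Theorem~\ref{thm:iff}.

\begin{lemma}\label{lem:forget}
Let $\pi$ end in $N\ne\emptyset$, with $\lambda_N>0$. For $\tau\ge1$, let
$\tilde x^\tau_t$ be the filter (\ref{kf}) on $N$ restarted at time $\tau$ as in
Algorithm~\ref{alg}. Let $\tilde x^0_t=\xhat^N_t$. Then
\[
\E_\pi\|\tilde x^\tau_t-\xhat^\pi_t\|^2\le C\rho_N^{2(t-\tau)}
\qquad\text{for all } t\ge\tau\ge0 .
\]
\end{lemma}

\begin{proof}
Put $G=A_N'A_N$ and $\rho=\rho_N$. When $P_{t-1}$ is a function of $G$, the
recursion (\ref{kf}) decouples in the eigenbasis of $G$. For an eigenvalue
$\lambda$, the variance $p$ is mapped to $f(p)$, and the matching eigenvalue of
$I-P_tG$ is $J(p)$, where
\begin{equation}\label{scalar}
J(p)=\frac1{1+\lambda(p+1)},\qquad f(p)=(p+1)J(p),\qquad
\frac{df}{dp}=J(p)^2 .
\end{equation}
So $f$ is an increasing contraction of $[0,1/\lambda]$ into itself. At its fixed
point $J+1/J=2+\lambda$, which gives $J=e^{-2\varphi(\lambda)}\le\rho$. Orbits
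approach the fixed point geometrically, and $\log J$ is Lipschitz. Hence the
product of $k$ consecutive values of $J$ along any orbit is at most $C\rho^k$. By
the chain rule, the $k$th iterate satisfies $f^k(1/\lambda)-f^k(0)\le C\rho^{2k}$.

Let $u=\max(\tau,t_0)$, and let $\tilde P_t$ and $P_t$ be the matrices used by
$\tilde x^\tau_t$ and by the genie. At time $u$ both lie between $0$ and $G^{-1}$
in the semidefinite order. For the genie this holds because $G^{-1}$ is the error
covariance of LS. After time $u$ both follow (\ref{kf}), which preserves this
order. Therefore $\|\tilde P_t-P_t\|\le C\rho^{2(t-u)}$.

For $t>u$ the difference $e_t=\tilde x^\tau_t-\xhat^\pi_t$ obeys
\[
e_t=(I-\tilde P_tG)e_{t-1}+(\tilde P_t-P_t)A_N'(y_t-A\xhat^\pi_{t-1}).
\]
The innovations $y_t-A\xhat^\pi_{t-1}$ are bounded in $L^2$. So is $e_u$,
uniformly in $\tau$: if $\tau\ge t_0$, both estimates have error covariance at
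most $G^{-1}$, and only finitely many $\tau$ are smaller. Since $\tilde P_t$ is a
function of $G$, the product bound applies and gives
\[
\|e_t\|_{L^2}\le C\rho^{t-u}+C\sum_{k=u+1}^t\rho^{t-k}\rho^{2(k-u)}
\le C\rho^{t-u}.
\]
Finally, $u-\tau\le t_0$, and only finitely many pairs $(\tau,t)$ have
$\tau\le t<u$.
\end{proof}

\begin{lemma}\label{lem:supp}
Assume (A1). Assume also (A2) if the full list is used, and (A3) if the short list
is used. For each $N\in\cS$ there is a $\Delta_N>0$ such that
$\|\hat\Sigma_t-\Sigma_N\|<\Delta_N/2$ implies $T_t=N$. Moreover, (A1) and (A3)
imply (A2).
\end{lemma}

\begin{proof}
For the full list, take $\Delta_N=\min_{M\ne N}\|\Sigma_M-\Sigma_N\|$.

Now assume (A1) and (A3), and let $k=|N|$. If $A_j\notin\ran A_N$, then
$\Sigma_N-A_jA_j'$ has rank $k+1$. If $A_j=A_Nb$, it equals $A_N(I-bb')A_N'$,
whose rank is less than $k$ exactly when $\|b\|=1$. By (A1), the second case with
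$j\notin N$ requires $k=S$, and then (A3) excludes $\|b\|=1$. So, for $k\ge1$,
\begin{equation}\label{drop}
N=\{j:\sigma_k(\Sigma_N-A_jA_j')=0\}.
\end{equation}
As $k$ is the rank of $\Sigma_N$, this proves (A2).

Let $\Delta_N$ be the least of the following positive numbers, where $j$ ranges
over the indices outside $N$:
\begin{equation}\label{margin}
\lambda_N\ \text{ and }\ \sigma_k(\Sigma_N-A_jA_j')\quad(\text{if }k\ge1),
\qquad\quad \dist(A_j,\ran A_N)^2\quad(\text{if }k<S).
\end{equation}
Suppose that $\|\hat\Sigma_t-\Sigma_N\|<\Delta_N/2$. Singular values are
1-Lipschitz, so by (\ref{drop}) the candidate of size $k$ is $N$. It remains to
show that $\|\Sigma_M-\Sigma_N\|\ge\Delta_N$ when $|M|\ne k$. If $|M|<k$, evaluate
the quadratic form of $\Sigma_N-\Sigma_M$ at a unit vector in $\ran A_N$ that is
orthogonal to $\ran A_M$. If $|M|>k$, take $j\in M\setminus N$ and use the
normalized component of $A_j$ orthogonal to $\ran A_N$.
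\end{proof}

\begin{lemma}\label{lem:times}
Suppose that $w_t$ has a density, and let $\emptyset\ne N\in\cS$. The columns of
$A_N$ may be dependent, in which case $\rho_N=1$. There are two paths $\pi_0,\pi_1$
that end in $N$ by time $2$, and a constant $c>0$, such that for every estimator
and every $t\ge2$,
\[
\max_{\pi\in\{\pi_0,\pi_1\}}\Prob_\pi\big(\|d_t\|\ge c\rho_N^t\big)\ge c .
\]
\end{lemma}

\begin{proof}
Both paths have $N_t=N$ for $t\ge2$. The path $\pi_0$ has $N_1=\emptyset$, and
$\pi_1$ has $N_1=B$ for a set $B\subseteq N$ chosen below.

{\em Step 1: the law of $(y_t)_{t\ge1}$ under $\pi_0$ is absolutely continuous
with respect to its law under $\pi_1$.} Given $(y_1,Ax_2)$, the later observations
have the same conditional law under both paths, so it suffices to consider this
pair. Let $p_w$ be the noise density, and let $g>0$ be the density of
$\cN(0,\Sigma_N)$ on $\ran A_N$. On $\mathbb{R}^n\times\ran A_N$ the pair has
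density $p_w(y)g(a)$ under $\pi_0$, and
$\E_{\pi_1}[p_w(y-A\nu_1)g(a-A\nu_1)]$ under $\pi_1$. The latter is zero only if
$p_w$ vanishes almost everywhere on the coset $y+\ran A_B$. By Fubini's theorem,
$p_w$ has integral zero over the union of these cosets.

{\em Step 2: the two genies stay apart.} For a unit vector $v$, put
$D_t=v'(\xhat^{\pi_1}_t-\xhat^{\pi_0}_t)$. We choose $v$ and $B$ so that, under
$\pi_1$,
\begin{equation}\label{apart}
D_t=\theta_t\xi+(\text{a variable independent of }\xi),\qquad
\xi\sim\cN(0,1),\qquad |\theta_t|\ge c\rho_N^t .
\end{equation}

If $\lambda_N>0$, let $B=N$, let $v$ be an eigenvector of $A_N'A_N$ for
$\lambda_N$, and let $\xi=v'\nu_1$. Then $\xi$ contributes $\xi Av$ to every
observation. Suppose the filter (\ref{kf}) starts from zero mean and covariance
and is fed $Av$ for $k$ steps. Its output is $(1-J_1\cdots J_k)v$, where
$J_k=J(f^{k-1}(0))$ is given by (\ref{scalar}) with $\lambda=\lambda_N$. These
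numbers decrease to $\rho_N$. The genie for $\pi_1$ has run for $t$ steps, and the
genie for $\pi_0$ for $t-1$ steps. Hence
\[
\theta_t=J_1\cdots J_{t-1}(1-J_t)\ge(1-J_1)\rho_N^{t-1}.
\]

If $\lambda_N=0$, let $v$ be supported on $N$ with $Av=0$. Choose $i$ with
$v_i\ne0$, and let $B=\{i\}$ and $\xi=\nu_{1,i}$. For $u\ge2$, under either path,
$v'\nu_u$ is uncorrelated with all the observations. So $v'\xhat_t^{\pi_0}=0$
identically, and $v'\xhat_t^{\pi_1}=v_i\hat\xi_t$, where $\hat\xi_t$ is the linear
projection of $\xi$ on $y_{1:t}$ under $\pi_1$. The coefficient of $\xi$ in
$\hat\xi_t$ is $\E[\xi\hat\xi_t]=\E\hat\xi_t^2\ge\E\hat\xi_1^2$, which is positive
because $A_i\neq0$. This proves (\ref{apart}).

{\em Step 3.} By Step 1 there is an $\eta>0$ such that every event determined by
the observations with $\Prob_{\pi_1}\le2\eta$ has $\Prob_{\pi_0}\le1/2$. By
(\ref{apart}) there is an $\eps>0$ with
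$\Prob_{\pi_1}(|D_t|\le2\eps\rho_N^t)\le\eta$ for all $t\ge2$. Suppose that
$\Prob_{\pi_1}(\|\xhat_t-\xhat_t^{\pi_1}\|\ge\eps\rho_N^t)\le\eta$. Then, with
$\Prob_{\pi_0}$-probability at least $1/2$, neither of these two events occurs,
and so $\|\xhat_t-\xhat_t^{\pi_0}\|\ge\eps\rho_N^t$. Take $c=\min(\eps,\eta,1/2)$.
\end{proof}

\begin{theorem}\label{thm:iff}
Consider the model (\ref{model}).
\begin{enumerate}
\item {\em (Sufficiency.)} Run Algorithm~\ref{alg} with the full list under (A1)
and (A2), or with the short list under (A1) and (A3). For every path and every
noise law, almost surely $T_t=N_*$ for all large $t$, and
\[
\limsup_{t\to\infty}\|d_t\|^{1/t}\le\rho_{N_*}<1 .
\]
The LS version almost surely equals GA-LS for all large $t$. If
$\E e^{a\|w_t\|^2}<\infty$ for some $a>0$, both versions also converge
exponentially fast in mean square.
\item {\em (Necessity.)} Fix any noise law with a density. If (A1) or (A2) fails,
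no estimator has $d_t\to0$ in probability for all paths. If (A1) holds, so that
GA-LS is defined, then (A2) is also necessary for convergence to GA-LS.
\item {\em (Optimality of the rate.)} Fix any noise law with a density and any
nonempty $N\in\cS$. No estimator has $\rho_N^{-t}d_t\to0$ in probability for all
paths ending in $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\em Part 1.} Let $N=N_*$. For $u>t_0$ the vectors $z_u=A\nu_u+w_u-w_{u-1}$ have
covariance $\Sigma_N+2I$. Those with even index are i.i.d., and so are those with
odd index. The strong law gives $\hat\Sigma_t\to\Sigma_N$ almost surely, so
$T_t=N$ eventually by Lemma~\ref{lem:supp}. This settles the almost sure claims
for LS and for $N=\emptyset$.

Otherwise $\xhat_t=\tilde x_t^\tau$ for all $t\ge\tau$, where $\tau$ is the last
restart time. For each fixed $\tau$, Lemma~\ref{lem:forget}, Markov's inequality
and the Borel--Cantelli lemma give
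$\limsup_t\|\tilde x^\tau_t-\xhat^\pi_t\|^{1/t}\le\rho_N$ almost surely. This holds
for all $\tau$ simultaneously, and hence for the random one.

Under the exponential moment condition, Cram\'er's bound for the even and odd sums
gives $\Prob(T_t\ne N)\le Ce^{-ct}$. Let $\Omega_t$ be the event that $T_u=N$ for
all $u\in[t/2,t]$. Summing Lemma~\ref{lem:forget} over $\tau\le\lceil t/2\rceil$
gives $\E[\|d_t\|^2;\Omega_t]\le C\rho_N^t$. For LS this term is zero once
$t\ge t_0$. The filter gains are bounded and $\|I-P_tG\|\le1$ in
Algorithm~\ref{alg}, so $\|\xhat_t\|\le C\sum_{u\le t}\|y_u\|$. The genie is linear
in independent centered vectors with bounded kurtosis, so its fourth moment is
$O(t^2)$. Thus $\E\|d_t\|^4$ grows at most polynomially, and Cauchy--Schwarz makes
$\E[\|d_t\|^2;\Omega_t^c]$ exponentially small.

{\em Parts 2 and 3.} Part 3 follows from Lemma~\ref{lem:times}. If (A1) fails, then
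$\rho_N=1$ for some $N\in\cS$, and the same lemma rules out convergence.

Suppose that (A1) holds and $\Sigma_N=\Sigma_M$, with $i\in N\setminus M$. The
constant paths $N$ and $M$ give the same law to the observations. An estimator that
converges under both would force $\xhat^N_t-\xhat^M_t\to0$ in
$\Prob_N$-probability. But $\xhat^M_{t,i}=0$, while $\xhat^N_{t,i}$ is within
bounded $L^2$ distance of $x_{t,i}\sim\cN(0,t)$. The same argument applies to
GA-LS.
\end{proof}

The hypothesis of \cite[Thm.~2]{source} makes every $S+1$ columns independent, and
this alone gives (A1) and (A3). So Part 1, with the short list, covers every case
of that theorem. Parts 2 and 3 apply in particular to the truncated Gaussian noise
considered there.

Condition (A1) requires $n\ge S$. Conversely, if $n\ge S$, then Lebesgue almost
every $A$ satisfies (A1) and (A3), because each ellipsoid in (A3) is a null set.
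Hence {\em the least number of measurements that permits convergence to the genie
is exactly $S$, for every $m$, and it is attained in polynomial time per frame.}

If all coefficients were known to start at $t=1$, condition (A2) alone would
suffice: one would identify $N_*$ and output $\xhat_t^{N_*}$. The need for (A1)
comes entirely from the unknown addition times.

\section{Analyzing the Mean Square Distance to the Genie}
\label{sec:mse}

In this section the noise is Gaussian, and (A1) and (A2) hold. For $\Sigma\succeq0$
let $F(\Sigma)=\tr\varphi(\Sigma)$. For distinct $N,M\in\cS$ define
\begin{align}
\Gamma_s(N,M)&=F\big(s\Sigma_N+(1-s)\Sigma_M\big)-sF(\Sigma_N)-(1-s)F(\Sigma_M),
\qquad \Gamma(N,M)=\max_{0\le s\le1}\Gamma_s(N,M),\nonumber\\
R_t(N,M)&=e^{-t\,\Gamma(N,M)}\times
\begin{cases}
t^{-1/2}&\text{if the columns of $A_{N\cup M}$ are independent,}\\
t^{1/2}&\text{otherwise.}
\end{cases}\label{Rt}
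\end{align}
The classical integral $\int_0^\pi\log(2\cosh a-2\cos\omega)\,d\omega=\pi a$, for
$a\ge0$, gives
\begin{equation}\label{integral}
F(\Sigma)=\frac1{2\pi}\int_0^\pi\log\det(\Sigma+\zeta I)\,d\omega,
\qquad \zeta=\zeta(\omega)=2-2\cos\omega .
\end{equation}
So $F$ is strictly concave, and $\Gamma(N,M)>0$ by (A2).

Let $p_\pi$ and $K_\pi$ be the density and covariance of $y_{1:t}$ under $\pi$.
Lemma~\ref{lem:dens} reduces general paths to constant ones and identifies
$\Gamma$ as a Chernoff rate. Lemma~\ref{lem:pair} computes the cost of confusing
two supports. It uses exponential tilting and a local limit theorem, as in
\cite{bahadur}, with the squared distance between the two genies as a weight.

\begin{lemma}\label{lem:dens}
(a) If $\pi$ ends in $N$, then $p_\pi\le Cp_N$ for all $t$.
(b) Let $Z_t(s)=\int p_N^{1-s}p_M^s$. Then $|\log Z_t(s)+t\,\Gamma_s(N,M)|\le n$
for all $t$ and all $s\in[0,1]$.
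\end{lemma}

\begin{proof}
(a) Let $t_i$ be the time at which $i\in N$ is added. Let
$v_{i,u}\in\mathbb{R}^{nt}$ equal $A_i$ in the frames $u,\dots,t$ and zero in the
others. Then
\[
K_\pi=I+\sum_{i\in N}\sum_{u\ge t_i}v_{i,u}v_{i,u}',\qquad
K_N=K_\pi+\sum_{i\in N}\sum_{u<t_i}v_{i,u}v_{i,u}' .
\]
Since $K_\pi\preceq K_N$,
\[
\log\frac{p_\pi}{p_N}\le\frac12\log\frac{\det K_N}{\det K_\pi}
\le\frac12\sum_{i\in N}\sum_{u<t_i}v_{i,u}'K_\pi^{-1}v_{i,u}.
\]
We have $K_\pi\succeq I+v_{i,t_i}v_{i,t_i}'$ and
$\|v_{i,u}-v_{i,t_i}\|^2\le t_0\|A_i\|^2$. So each term is at most
$(1+\sqrt{t_0}\|A_i\|)^2$, and there are at most $St_0$ terms.

(b) We have $K_N=I+\Lambda_t\otimes\Sigma_N$, where
$\Lambda_t=(\min(j,k))_{j,k\le t}$. The matrix $\Lambda_t$ has determinant one. Its
inverse is tridiagonal, with diagonal $(2,\dots,2,1)$ and off-diagonal entries
$-1$. Hence $a_t=\det(I+\lambda\Lambda_t)$ satisfies
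$a_t=(2+\lambda)a_{t-1}-a_{t-2}$, with $a_0=1$ and $a_1=1+\lambda$. Therefore
\[
a_t=\frac{\cosh((2t+1)\varphi(\lambda))}{\cosh\varphi(\lambda)},\qquad
\tfrac12e^{2t\varphi(\lambda)}\le a_t\le e^{2t\varphi(\lambda)}.
\]
It follows that $\frac12\log\det(I+\Lambda_t\otimes\Sigma)$ lies in
$[tF(\Sigma)-n,\,tF(\Sigma)]$ for every $\Sigma\succeq0$. Insert this in the
Gaussian integral
\[
Z_t(s)^2=\frac{(\det K_N)^s(\det K_M)^{1-s}}{\det(sK_N+(1-s)K_M)} .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:pair}
For distinct $N,M\in\cS$, let $D_t=\xhat^N_t-\xhat^M_t$. Then
\[
\int\|D_t\|^2\min(p_N,p_M)\asymp R_t(N,M).
\]
The same holds when $D_t$ is the difference of the LS estimates on $N$ and $M$.
\end{lemma}

\begin{proof}
Write $\Gamma=\Gamma(N,M)$, and let $t$ be large.

{\em Step 1: tilting.} The function $\Gamma_s$ is continuous in $s$ and vanishes at
$0$ and $1$. Choose $\eps>0$ such that $\Gamma_s\le\Gamma/2$ outside
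$(\eps,1-\eps)$. Let $s=s_t$ minimize $Z_t$. By Lemma~\ref{lem:dens}(b),
$s\in(\eps,1-\eps)$ and $Z_t(s)\asymp e^{-t\Gamma}$. The density
$q=p_N^{1-s}p_M^s/Z_t(s)$ is centered Gaussian with covariance
\[
K_q=\big((1-s)K_N^{-1}+sK_M^{-1}\big)^{-1}.
\]
With $L=\log(p_M/p_N)$ and $h(x)=\min(e^{-sx},e^{(1-s)x})$,
\begin{equation}\label{tilt}
\int\|D_t\|^2\min(p_N,p_M)=Z_t(s)\,\E_q\big[\|D_t\|^2h(L)\big].
\end{equation}

{\em Step 2: the weight separates from $h(L)$.} Diagonalize $K_N$ and $K_M$
simultaneously, and let $\mu_1,\dots,\mu_{nt}$ be the eigenvalues of
$K_M^{-1}K_N$. Since $s$ is an interior minimizer, $\E_qL=0$. So under $q$ the data
are a linear image of independent standard normal variables $\xi_l$, and
\[
L=\sum_l\alpha_l(\xi_l^2-1),\qquad
\alpha_l=\alpha_l(s)=\frac{1-\mu_l}{2(1-s+s\mu_l)},\qquad
|\alpha_l|\le\frac1{2\eps}.
\]
We claim that $V=2\sum_l\alpha_l^2\asymp t$. The upper bound is clear. The second
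derivative of $\log Z_t$ at any point $\bar s$ is $2\sum_l\alpha_l(\bar s)^2$. Also
$\log Z_t(\eps)-\log Z_t(s)\ge t\Gamma/2-2n$. By Taylor's theorem the second
derivative is at least $ct$ at some $\bar s\in[\eps,s]$. Since
$|\alpha_l(s)|\ge\eps|\alpha_l(\bar s)|$, the claim follows. In particular, at
least $ct$ of the $|\alpha_l|$ exceed $c$.

Weighting $q$ by $\xi_l^2$ replaces $\xi_l^2$ by a $\chi^2_3$ variable. Under this
weighted law, the characteristic function of $L/\sqrt V$ at $u$ tends to
$e^{-u^2/2}$, uniformly in $l$, by Lyapunov's central limit theorem. Its modulus is
at most
\[
\prod_k(1+4\alpha_k^2u^2/V)^{-1/4}\le(1+cu^2/t)^{-ct}\le(1+c^2u^2)^{-1}.
\]
By Fourier inversion and dominated convergence, the density of $L/\sqrt V$ tends to
the standard normal density, uniformly in its argument and in $l$. As
$e^{-|x|}\le h(x)\le e^{-\eps|x|}$, we obtain $\E_q[\xi_l^2h(L)]\asymp t^{-1/2}$
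uniformly in $l$.

Now write $D_t=\sum_l\xi_lb_l$ with non-random vectors $b_l$. Since $L$ is even in
each $\xi_l$, the cross terms vanish, and
\begin{equation}\label{sep}
\E_q\big[\|D_t\|^2h(L)\big]=\sum_l\|b_l\|^2\,\E_q[\xi_l^2h(L)]
\asymp t^{-1/2}\,\E_q\|D_t\|^2 .
\end{equation}

{\em Step 3: the size of $\E_q\|D_t\|^2$.} The second moment of a linear function
of centered data is monotone in the covariance. Also
\[
I\preceq K_q,\qquad K_q\preceq K_N/\eps,\qquad K_q\preceq K_M/\eps .
\]
Under $p_N$, the residual $y_t-A\xhat^N_t$ has bounded second moment and
$\E\|\xhat^N_t\|^2=O(t)$. Both facts therefore hold under $q$, and likewise for
$M$. This gives $\E_q\|AD_t\|^2\le C$ and $\E_q\|D_t\|^2\le Ct$.

Suppose that the columns of $A_{N\cup M}$ are independent. The first bound then
gives $\E_q\|D_t\|^2\le C$. For the reverse inequality, assume by symmetry that
there is an $i\in N\setminus M$. The coefficient of $y_t$ in $D_{t,i}$ is row $i$ of
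$P_tA_N'$. Its norm is at least $c$, because $P_t\succeq(I+A_N'A_N)^{-1}$ and
$\lambda_N>0$. Since $K_q\succeq I$, we get $\E_q\|D_t\|^2\ge c$.

Suppose instead that these columns are dependent. Then there are vectors $b\ne\bar b$
of norm at most one, supported on $N$ and $M$ respectively, with $Ab=A\bar b=:a$. We
have $aa'\preceq\Sigma_N$ and $aa'\preceq\Sigma_M$. So $K_0=I+\Lambda_t\otimes aa'$
is dominated by $K_N$ and $K_M$, and hence by $K_q$. The matrix $K_0$ is the
covariance of $y_u=aW_u+w_u$, where $W$ is a standard scalar Gaussian random walk.
Under this law both residuals have bounded second moment. By (A1), so do
$\xhat_t^N-bW_t$ and $\xhat^M_t-\bar bW_t$. Thus $D_t$ is within bounded $L^2$
distance of $(b-\bar b)W_t$ under this law, and $\E_q\|D_t\|^2\ge ct$.

Combining these estimates with (\ref{tilt}) and (\ref{sep}) proves the lemma. For
LS, replace $P_t$ by $(A_N'A_N)^{-1}$; nothing else changes.
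\end{proof}

\begin{theorem}\label{thm:rate}
Assume Gaussian noise, (A1) and (A2). For every path $\pi$ ending in $N$, the bank
estimate (\ref{bank}) satisfies
\begin{equation}\label{upper}
\E_\pi\|d_t\|^2\le C\Big(\rho_N^{2t}+\max_{M\ne N}R_t(N,M)\Big).
\end{equation}
For every fixed $\bar t\ge2$,
\begin{equation}\label{minimax}
\inf_{\xhat_t}\ \max_{\pi:\ t_0\le\bar t}\ \E_\pi\|d_t\|^2\ \asymp\
\max_{N}\rho_N^{2t}+\max_{N\ne M}R_t(N,M),
\end{equation}
where $N$ and $M$ range over $\cS$. The bank attains this order without knowing
$\bar t$. For the distance to GA-LS, both statements hold with the terms
$\rho_N^{2t}$ removed.
\end{theorem}

\begin{proof}
Write $d_t=(\xhat^\pi_t-\xhat^N_t)+(\xhat^N_t-\xhat_t^{T_t})$. The first term has
second moment at most $C\rho_N^{2t}$ by Lemma~\ref{lem:forget}. It is zero if
$N=\emptyset$, and for LS it is zero once $t\ge t_0$. On $\{T_t=M\}$ we have
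$p_N\le p_M$. So Lemma~\ref{lem:dens}(a) gives
\[
\E_\pi\|\xhat^N_t-\xhat_t^{T_t}\|^2
\le C\sum_{M\ne N}\int\|\xhat^N_t-\xhat^M_t\|^2\min(p_N,p_M).
\]
Lemma~\ref{lem:pair} now gives (\ref{upper}). Only finitely many paths have
$t_0\le\bar t$, so the upper bound in (\ref{minimax}) follows.

For any estimator,
\[
\E_N\|\xhat_t-\xhat^N_t\|^2+\E_M\|\xhat_t-\xhat^M_t\|^2
\ge\frac12\int\|\xhat^N_t-\xhat^M_t\|^2\min(p_N,p_M)\ge cR_t(N,M).
\]
For GA-KF, Lemma~\ref{lem:times} also gives $\E_\pi\|d_t\|^2\ge c\rho_N^{2t}$ for
one of two paths with $t_0\le2$. These bounds hold for all $N$ and $M$, which proves
the lower bound in (\ref{minimax}).
\end{proof}

The first term of (\ref{minimax}) is the cost of not knowing when the coefficients
were added. The second is the cost of not knowing which ones were added. The next
section shows that either can be the larger term in (\ref{upper}).

\section{Results for Gaussian Measurement Matrices}
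\label{sec:gauss}

Let $A$ have independent $\cN(0,r^2/n)$ entries, with $n\ge S$. This is the usual
Gaussian ensemble after our rescaling. The path is fixed, and $A$ is independent of
the signal and the noise. We first check that the short list needs only
polynomially many frames, even when $n=S$. We have not tried to optimize the powers.

\begin{proposition}\label{prop:poly}
Suppose that $\E\|w_t\|^4<\infty$. Let $\mu_*=\sup_u\E\|z_u\|^4$, which is
$O(r^4S^2+\E\|w_t\|^4)$. For $0<\eta\le1/2$ and $t\ge t_0$, Algorithm~\ref{alg} with
the short list satisfies
\[
\Prob(T_t\ne N_*)\le2\eta+\frac{32\,\mu_*t_0\,(mn)^6}{r^4\eta^6\,t}.
\]
\end{proposition}

\begin{proof}
Let $N=N_*$ and $k=|N|$. We first bound the margin (\ref{margin}). It scales as
$r^2$, so take $r=1$ for the moment, and put $x=\eta/(m\sqrt n)$.

The distance from a column to an independent proper subspace is less than $x$ with
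probability at most $x\sqrt n=\eta/m$. Apply this to
$\dist(A_i,\ran A_{N\setminus\{i\}})$ for $i\in N$, and to the distances in
(\ref{margin}). With probability at least $1-\eta$ they are all at least $x$. Then,
if $k\ge1$,
\[
\lambda_N^{-1}\le\tr(A_N'A_N)^{-1}
=\sum_{i\in N}\dist(A_i,\ran A_{N\setminus\{i\}})^{-2}\le n/x^2 .
\]
For $k\ge1$ and $j\notin N$, let $b=(A_N'A_N)^{-1}A_N'A_j$. Compressing to
$\ran A_N$ gives
\[
\sigma_k(\Sigma_N-A_jA_j')\ge\lambda_N\min\big(1,\big|1-\|b\|^2\big|\big).
\]
Given $A_N$ and the direction of $A_j$, the variable $\|b\|^2$ is a multiple of a
$\chi^2_n$ variable. Its logarithm has density at most $\sqrt{n/(4\pi)}$ by
Stirling's bound. Hence $\Prob(|1-\|b\|^2|<x)\le x\sqrt n$. After a union bound and
rescaling, $\Delta_N\ge r^2\eta^3/(mn)^3$ with probability at least $1-2\eta$.

Given $A$, the vectors $z_u$ are 1-dependent, and at most $t_0$ of them have
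covariance different from $\Sigma_N+2I$. Separating variance and bias gives
\[
\E\|\hat\Sigma_t-\Sigma_N\|^2\le6\mu_*/t+2\mu_*t_0^2/t^2\le8\mu_*t_0/t .
\]
Markov's inequality and Lemma~\ref{lem:supp} finish the proof.
\end{proof}

We next compute the exponent in (\ref{upper}) for large matrices. Fix $r$ and let
$|N|/n\to\beta\in(0,1)$. For $\zeta>0$, let $\gamma=\gamma(\zeta)$ be the positive
root of $1/\gamma=\zeta/r^2+\beta/(1+\gamma)$. We use two standard facts.
\begin{enumerate}
\item[(F1)] In probability, $\lambda_N\to r^2(1-\sqrt\beta)^2$,
$\|\Sigma_N\|\to r^2(1+\sqrt\beta)^2$ and
$\frac{r^2}n\tr(\Sigma_N+\zeta I)^{-1}\to\gamma(\zeta)$. These are the
Marchenko--Pastur law and the limits of the extreme eigenvalues \cite{bai}.
\item[(F2)] Let $X$ be symmetric and independent of $A_i$ and $A_j$, with
$\|X\|\le a$. Then $|A_i'XA_j-\mathbf 1_{i=j}\frac{r^2}n\tr X|>\eps$ has probability
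at most $2e^{-cn}$, where $c=c(a,\eps,r)>0$. This is the Hanson--Wright inequality
\cite{rv}.
\end{enumerate}

\begin{theorem}\label{thm:gauss}
Let $n\to\infty$ with $\log m=o(n)$, $|N|\le S\le n$ and $|N|/n\to\beta\in(0,1)$.
With $\gamma=\gamma(2-2\cos\omega)$, put
\[
\psi(s)=\frac1{2\pi}\int_0^\pi\big[\log(1+s\gamma)-s\log(1+\gamma)\big]\,d\omega .
\]
Then the exponent in (\ref{upper}) converges in probability:
\[
\min\Big\{4\varphi(\lambda_N),\ \min_{M\ne N}\Gamma(N,M)\Big\}\ \longrightarrow\
\min\Big\{4\arsinh\frac{r(1-\sqrt\beta)}2,\ \max_{0\le s\le1}\psi(s)\Big\}.
\]
\end{theorem}

\begin{proof}
The first entry converges by (F1). For the second, put $U=N\setminus M$ and
$V=M\setminus N$, and fix an integer $l\ge1$. All limits below are in probability.

{\em Sets with $|U|+|V|\le3l$.} Let
$H=A_{U\cup V}'(\Sigma_{N\cap M}+\zeta I)^{-1}A_{U\cup V}$. Let $Q_s$ be diagonal,
with entries $s$ on $U$ and $1-s$ on $V$. By (\ref{integral}),
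\[
\Gamma_s(N,M)=\frac1{2\pi}\int_0^\pi\big[\log\det(I+Q_sH)-s\log\det(I+Q_1H)
-(1-s)\log\det(I+Q_0H)\big]\,d\omega .
\]
There are $e^{o(n)}$ such sets $M$. Deleting at most $3l$ columns changes the trace
of the resolvent by at most $3l/\zeta$. So (F1) and (F2) give $H\to\gamma I$ for each
$\omega>0$, uniformly in $M$. With probability tending to one, all columns have
$\|A_i\|^2\le2r^2$. The integrand is then bounded in absolute value by
$3l\log(1+6lr^2/\zeta)$, which is integrable. By dominated convergence,
\[
\Gamma_s(N,M)-|U|\psi(s)-|V|\psi(1-s)\to0
\]
uniformly in $s$ and $M$. Since $\psi\ge0$, and $|U|=1$, $V=\emptyset$ is allowed,
the minimum of $\Gamma(N,M)$ over these sets tends to $\max\psi$.

{\em Sets with $|U|+|V|>3l$.} Either $|V|\ge l$ or $|N|-|M|\ge l$. In the first case,
consider the span of $l$ columns indexed by elements of $V$. Apply (F2) with $X=I$
and $X=\Sigma_N$ to all pairs of columns outside $N$. Uniformly in $M$, every unit
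vector $v$ in this span has $v'\Sigma_Mv\ge r^2-o(1)$ and
$v'\Sigma_Nv\le\beta r^2+o(1)$. In the second case, $\ran A_N$ has an
$l$-dimensional subspace orthogonal to $\ran A_M$. Its unit vectors have
$v'\Sigma_Nv\ge\lambda_N$ and $v'\Sigma_Mv=0$.

So there is an $a=a(\beta,r)>1$ with the following property. With probability
tending to one, for all these $M$ and all $\zeta\in(0,4]$, at least $l$ eigenvalues
$\mu$ of $(\Sigma_N+\zeta I)^{-1}(\Sigma_M+\zeta I)$ lie outside $(1/a,a)$. This
follows from the Courant--Fischer theorem. At $s=1/2$ the integrand obtained from
(\ref{integral}) is $\sum_\mu\log\frac{1+\mu}{2\sqrt\mu}$, a sum of nonnegative
terms. Hence
\[
\Gamma(N,M)\ge\frac l2\log\frac{1+a}{2\sqrt a},
\]
which exceeds $\max\psi$ once $l$ is large enough.
\end{proof}

The limit is positive and does not depend on $m$. As $\beta\to0$, $\psi(s)$ tends to
$\varphi(sr^2)-s\varphi(r^2)$, which is less than $4\varphi(r^2)$. So with many
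measurements, identifying the support is the bottleneck. As $\beta\to1$, the first
entry tends to zero while the second stays positive. So with few measurements, the
unknown addition times are the bottleneck.

\section{Discussion and Open Problems}

We showed that convergence to the genie-aided KF (or LS) needs neither restricted
isometry nor bounded noise. For noise with a density it is possible exactly under
(A1) and (A2), and the best almost sure rate for the KF is $\rho_{N_*}$. For Gaussian
noise, (\ref{minimax}) gives the best mean square order.

The positive results concern modified support estimators, not the Dantzig selector
step of \cite{source}, and their LS versions also use the value of $\sigma_{sys}$.
The constants in Theorems~\ref{thm:iff} and \ref{thm:rate} depend on $A$ and on the
last addition time. The optimal mean square order is attained by a bank of $|\cS|$
filters, and we do not know whether a recursion of polynomial size can attain it.
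Support removals, and the optimal mean square exponent for non-Gaussian noise, are
not treated here.

\end{document}
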